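\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bx}{\bm{x}}
\newcommand{\bc}{\bm{c}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cU}{\mathcal{U}}

\title{A Counting Proof of Square Root Regret for Traffic Routing\\ under Unknown Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A road operator who knows nothing about individual travelers can still raise the tolls on overloaded roads and lower them elsewhere. Jalota, Gopalakrishnan, Azizan, Johari, and Pavone proved that such a rule has regret and capacity violation $O(\sqrt{T})$ over $T$ periods. Their proof combines linear programming duality, a quadratic potential, a second telescoping sum, and an induction that bounds the tolls.

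We give a simpler proof. Each toll is proportional to the length of a fictitious queue, and we make two counts in that queue. Counting how far its contents move bounds the regret, and counting its contents when the last user arrives bounds the violation. The argument needs no dual program, potential function, or inductive toll bound. It holds for every sequence of trips and yields the original theorem with smaller constants, in which the road capacities do not appear.
\end{abstract}

\section{Introduction}

Tolls can direct scarce road space to the travelers who value it most. However, the right tolls depend on where people wish to go and on what their time is worth, and an operator seldom knows either. What the operator can measure is the number of vehicles on each road. It is therefore natural to move each toll in proportion to the difference between that number and the capacity of the road.

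Jalota et al.~\cite{jalota} showed that this rule performs well. Their main theorem states that, over $T$ periods of i.i.d.\ demand, both its excess cost relative to a fully informed planner and its cumulative excess flow are $O(\sqrt{T})$. Their analysis treats the rule as a gradient method for a dual linear program.

\subsection{Our Contributions}

In this work, we prove that theorem by counting. Both the original proof and the shortest alternative known to us, which adapts Neely's drift-plus-penalty analysis~\cite{neely-simple}, consist of four steps:
\begin{enumerate}
\item[(i)] bound the regret of one period by the value of the capacity at the current tolls, less the toll revenue;
\item[(ii)] square the toll update, expand, and telescope, in order to sum these bounds;
\item[(iii)] telescope the update again, in order to bound the violation by the final toll;
\item[(iv)] prove, by an induction with two cases, that the tolls stay bounded.
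\end{enumerate}
We retain step~(i), in its known one-line form, and replace the other three by two observations about a queue. First, \emph{nothing in a queue moves farther than the distance from where it joined to the exit}. Second, \emph{when the last user joins, all traffic is either already served or in a queue that this user was willing to pay for}. Each observation is a single inequality, and no external result is invoked.

The constants improve along the way, and a one-road example shows that the first count loses almost nothing in the worst case.

\paragraph{Organization:} Section~\ref{sec:lit} discusses earlier work and the origin of the ideas that we use. Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} contains the algorithm, the theorem, and its complete proof, and Section~\ref{sec:conclusion} closes with two questions.

\section{Literature Review} \label{sec:lit}

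Price updates driven by excess demand are usually analyzed through the squared-distance argument for online gradient descent~\cite{zinkevich}. For instance, Li et al.~\cite{li} take this approach to online linear programs, and recent work on resource allocation with general constraints continues to rely on it~\cite{chiefari}. In the routing setting, steps (i)--(iv) are Lemmas~1--4 of Jalota et al.~\cite{jalota}, who derive step~(i) from strong duality. We study their model and their algorithm, and change only the analysis.

Closest to our work is the literature on virtual queues, where the identification of prices with scaled queue lengths is standard. Neely~\cite[Section~II]{neely-simple} obtains step~(i) by comparing the chosen action directly with a benchmark action, as we do, and then carries out steps (ii) and (iii). He has also given guarantees for arbitrary sample paths~\cite{neely-universal}. Huang et al.~\cite{huang} apply Little's law to algorithms of this kind in order to bound packet delay. In economics, the correspondence between tolls and queueing delay goes back at least to Vickrey~\cite{vickrey}, and Ashlagi et al.~\cite{ashlagi} bound the welfare loss of waiting lists by relating them to stochastic gradient descent. We use that relation in the opposite direction, analyzing a gradient method by following the contents of a queue.

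The queueing ideas themselves are classical. The toll update is Lindley's recursion~\cite{lindley}. Summing one quantity first over time and then over customers is the idea behind Little's law~\cite{little} and its extensions~\cite{glynn}, and our Inequality~\eqref{eq:count} is a finite-horizon, discrete-time form of Brumelle's formula for the mean workload~\cite{brumelle}. Our contribution is the observation that this count is already the regret bound. We are not aware of an earlier proof of the theorem along these lines.

\section{Model and Problem Formulation} \label{sec:model}

This section recalls from~\cite{jalota} how users choose routes (Section~\ref{sec:users}) and how a tolling rule is evaluated (Section~\ref{sec:measures}).

\subsection{Preliminaries and User Optimization} \label{sec:users}

The network is a finite directed graph whose edges $e \in E$ have capacities $c_e \geq 0$ and travel times $l_e \geq 0$. Capacities need not be integers, and a path uses each edge at most once. In period $t = 1, \ldots, T$, each user $u$ in a finite set $\cU$ has an origin-destination (O-D) pair and a value of time $v_u^t \geq 0$. The user either takes a path $P$ joining that pair, at cost $v_u^t \sum_{e \in P} l_e$, or takes an outside option, at cost $\lambda_u \geq 0$. Under tolls $\btau \geq \bm{0}$, a user on $P$ also pays $\sum_{e \in P} \tau_e$. We write $\Lambda = \max_{u \in \cU} \lambda_u$.

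\begin{definition}[Equilibrium]
The users' choices form an equilibrium if each user takes an option that minimizes cost plus toll payment. Ties may be broken arbitrarily.
\end{definition}

Let $x_e^t \in \{0, \ldots, |\cU|\}$ be the number of users on edge $e$ in the equilibrium of period $t$, and let $U_t$ be the total cost of all users in that period, excluding tolls.

\subsection{System Optimization and Performance Measures} \label{sec:measures}

The benchmark $U_t^*$ is the least total cost of an assignment of the users of period $t$ to their options whose edge flow $\bx^{t*}$ satisfies $\bx^{t*} \leq \bc$. Sending everyone to the outside option is always feasible. We allow the benchmark to split a user fractionally among options. Since this can only lower $U_t^*$, our upper bounds also hold against the best integral assignment.

When the O-D pairs and values of time are random, the regret and the constraint violation are
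\[
R_T = \mathbb{E}\Big[\sum_{t=1}^T (U_t - U_t^*)\Big],
\qquad
V_T = \mathbb{E}\Big[\Big\lVert \Big(\sum_{t=1}^T (\bx^t - \bc)\Big)_+ \Big\rVert_2\Big],
\]
where $(\cdot)_+$ denotes the coordinatewise positive part.

\section{Analysis of the Online Tolling Algorithm} \label{sec:main}

We first state the algorithm and its known guarantee (Section~\ref{sec:alg}). We then prove that guarantee in a stronger form and examine its tightness (Section~\ref{sec:guarantees}).

\subsection{Online Learning Algorithm} \label{sec:alg}

Algorithm~\ref{alg:tolls} is the tolling rule of Jalota et al. Their main result~\cite[Theorem~2]{jalota} is that, if the O-D pairs and values of time are i.i.d.\ across periods and $\gamma = 1/\sqrt{T}$, then
\begin{equation} \label{eq:original}
R_T \leq \frac{|E|\,(|\cU| + \max_e c_e)^2}{2}\sqrt{T},
\qquad
V_T \leq |E|\,\big(\Lambda + \max_e c_e + |\cU|\big)\sqrt{T}.
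\end{equation}

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Horizon $T$, capacities $\bc$, step size $\gamma > 0$}
$\btau^{(1)} \leftarrow \bm{0}$\;
\For{$t = 1, \ldots, T$}{
Post the tolls $\btau^{(t)}$ and observe the equilibrium edge flows $\bx^t$\;
$\btau^{(t+1)} \leftarrow \big(\btau^{(t)} + \gamma(\bx^t - \bc)\big)_+$\;
}
\caption{Toll Updates from Aggregate Flows~\cite{jalota}}
\label{alg:tolls}
\end{algorithm}

\subsection{Regret and Constraint Violation Guarantees} \label{sec:guarantees}

Our main result bounds both quantities on every run of the algorithm.

\begin{theorem}[Pathwise Regret and Constraint Violation] \label{thm:main}
For every step size $\gamma > 0$ and every sequence of O-D pairs and non-negative values of time, Algorithm~\ref{alg:tolls} satisfies
\begin{equation} \label{eq:pathwise}
\sum_{t=1}^T (U_t - U_t^*) \leq \frac{\gamma}{2} \sum_{t=1}^T \norm{\bx^t}_2^2,
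\qquad
\sum_{t=1}^T (x_e^t - c_e) \leq \frac{\Lambda}{\gamma} + |\cU| \quad \text{for all } e \in E.
\end{equation}
In particular, for $\gamma = 1/\sqrt{T}$ and any distribution of the sequence,
\[
R_T \leq \frac{|E|\,|\cU|^2}{2}\sqrt{T},
\qquad
V_T \leq \sqrt{|E|}\,\big(\Lambda\sqrt{T} + |\cU|\big),
\]
and hence~\eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Fix an edge $e$, and write $c = c_e$, $x_t = x_e^t$, and $q_t = \tau_e^{(t)}/\gamma$, so that $q_1 = 0$ and $q_{t+1} = (q_t + x_t - c)_+$. This recursion describes a queue of fluid that fills the interval $(0, q_t]$ at the start of period $t$ (Figure~\ref{fig:queue}). A batch of length $x_t$ joins at the back, in $(q_t, q_t + x_t]$. The queue then advances by $c$, and whatever reaches $0$ leaves.

\smallskip
\emph{Regret.} We count the distance moved by the fluid in two ways. All of the amount $q_t$ present at the start of period $t$ advanced by $c$ in the preceding period. On the other hand, no particle moves farther in total than the position at which it joined, and the mean joining position of batch $t$ is $q_t + x_t/2$. Therefore
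\begin{equation} \label{eq:count}
\sum_{t=1}^T q_t\, c \;\leq\; \sum_{t=1}^T x_t \Big(q_t + \frac{x_t}{2}\Big).
\end{equation}
At the posted tolls, no user prefers their benchmark assignment to their own choice. Adding over users gives $U_t + \btau^{(t)} \cdot \bx^t \leq U_t^* + \btau^{(t)} \cdot \bx^{t*} \leq U_t^* + \btau^{(t)} \cdot \bc$. Hence
\[
\sum_{t=1}^T (U_t - U_t^*) \leq \sum_{t=1}^T \btau^{(t)} \cdot (\bc - \bx^t) \leq \frac{\gamma}{2} \sum_{t=1}^T \norm{\bx^t}_2^2,
\]
where the last step is~\eqref{eq:count}, multiplied by $\gamma$ and summed over the edges.

\smallskip
\emph{Constraint violation.} If $e$ is never used, there is nothing to prove. Otherwise, let $s$ be the last period in which it is used. Some user then pays the toll $\gamma q_s$ rather than take the outside option, so $\gamma q_s \leq \Lambda$. Just after batch $s$ joins, all the fluid has arrived. An amount $q_s + x_s$ is in the queue, and at most $c$ per period has left. Therefore
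\begin{equation} \label{eq:last}
\sum_{t=1}^T x_t \;\leq\; q_s + x_s + cT \;\leq\; \frac{\Lambda}{\gamma} + |\cU| + cT.
\end{equation}

This proves~\eqref{eq:pathwise}. The bounds on $R_T$ and $V_T$ follow by taking expectations, since there are $|E|$ edges and $x_e^t \leq |\cU|$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\small]
\draw[fill=black!10] (0,1.5) rectangle (4,2);
\draw[fill=black!30] (4,1.5) rectangle (7,2);
\node at (2,1.75) {earlier fluid};
\node at (5.5,1.75) {batch $t$};
\node[below] at (0,1.5) {$0$};
\node[below] at (4,1.5) {$q_t$};
\node[below] at (7,1.5) {$q_t + x_t$};
\draw[dashed] (-2,0) rectangle (0,0.5);
\draw[fill=black!10] (0,0) rectangle (2,0.5);
\draw[fill=black!30] (2,0) rectangle (5,0.5);
\node at (-1,0.25) {leaves};
\node[below] at (0,0) {$0$};
\node[below] at (5,0) {$q_{t+1}$};
\draw[->] (7,0.25) -- node[above] {$c$} (5.05,0.25);
\end{tikzpicture}
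\caption{{\small \sf The queue of one edge in period $t$, after the new batch joins (top) and after the queue advances (bottom). The queue is only a device of the proof, and no user waits in it.}}
\label{fig:queue}
\end{figure}

We add three comments. First, the count behind~\eqref{eq:count} is just an exchange of a finite sum and an integral. In symbols, the particle that joins at position $y$ in period $r$ is present at the start of a period $t > r$ exactly when $c(t-r) < y$. The number $N_r(y)$ of such periods $t \leq T$ thus satisfies $cN_r(y) \leq y$, and~\eqref{eq:count} reads
\[
c\sum_{t=1}^T q_t = \sum_{r=1}^T \int_{q_r}^{q_r + x_r} c\,N_r(y)\,dy \leq \sum_{r=1}^T \int_{q_r}^{q_r + x_r} y\,dy.
\]

Next, the count explains the potential in the earlier proofs: $q_t^2/2$ is the total distance that the fluid in the queue has yet to travel. Those proofs track this quantity from period to period, which becomes unnecessary once distance is charged to the particles. They can also be read path by path, and they then bound the regret by $\frac{\gamma}{2}\sum_t \norm{\bx^t - \bc}_2^2$. That expression is smaller than ours when the flows are near capacity, and larger when the roads are lightly used.

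Finally, empty roads contribute nothing to the regret bound in~\eqref{eq:pathwise}. If every path has at most $L$ edges, then $\norm{\bx^t}_2^2 \leq |\cU| \sum_e x_e^t \leq L|\cU|^2$, so $L$ can replace $|E|$ in the bound on $R_T$.

\medskip
With the upper bound in hand, we show that the factor $1/2$ in~\eqref{eq:pathwise} cannot be replaced by a smaller absolute constant. This statement concerns Algorithm~\ref{alg:tolls} on arbitrary sequences. It is separate from the lower bound stated in~\cite[Theorem~3]{jalota}, which we neither use nor reprove.

\begin{theorem}[Tightness of the Count] \label{thm:tight}
For every $\gamma > 0$, every integer $n \geq 2$, and every horizon $T$ divisible by $n$, there is a run of Algorithm~\ref{alg:tolls} with one edge and $n$ users in which
\[
\sum_{t=1}^T (U_t - U_t^*) = \Big(1 - \frac{1}{n}\Big)\frac{\gamma}{2}\sum_{t=1}^T \norm{\bx^t}_2^2 > 0.
\]
\end{theorem}

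\begin{proof}
Give the edge unit capacity and unit travel time, and set $\lambda_u = \gamma n$ and $v_u^t = \gamma n - \tau^{(t)}$, so that every user is always indifferent. In each block of $n$ periods, let everyone travel in the first period and nobody afterwards. The tolls in each block are $0, \gamma(n-1), \gamma(n-2), \ldots, \gamma$, so all values of time are positive. In every period $U_t = \gamma n^2$, while the benchmark routes one user and has $U_t^* = \gamma n^2 - \tau^{(t)}$. Each block thus contributes $\gamma n(n-1)/2$ to the regret and $n^2$ to $\sum_t \norm{\bx^t}_2^2$.
\end{proof}

\section{Conclusion and Future Work} \label{sec:conclusion}

We derived the regret and constraint violation guarantees of Jalota et al.~\cite{jalota} from two counts in a queue, namely Inequalities~\eqref{eq:count} and~\eqref{eq:last}. The resulting bounds hold for every sequence of trips, and their constants do not involve the capacities.

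Two questions seem worth pursuing. First, one may ask whether multiplicative toll updates admit an equally short count, with distance along the queue measured on a non-uniform scale. Second, Inequality~\eqref{eq:last} relies on the outside option, and it would be useful to find a comparably direct argument for networks in which every user must be routed.

\begin{thebibliography}{99}

\bibitem{jalota}
D.~Jalota, K.~Gopalakrishnan, N.~Azizan, R.~Johari, and M.~Pavone.
Online learning for traffic routing under unknown preferences.
arXiv:2203.17150, 2022.

\bibitem{neely-simple}
M.~J. Neely.
A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs.
arXiv:1412.0791, 2014.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\bibitem{li}
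X.~Li, C.~Sun, and Y.~Ye.
Simple and fast algorithm for binary integer and online linear programming.
arXiv:2003.02513, 2020.

\bibitem{chiefari}
E.~F. Chiefari, F.~E. Stradi, M.~Castiglioni, and A.~Marchesi.
Online resource allocation with general constraints.
arXiv:2605.10519, 2026.

\bibitem{neely-universal}
M.~J. Neely.
Universal scheduling for networks with arbitrary traffic, channels, and mobility.
arXiv:1001.0960, 2010.

\bibitem{huang}
L.~Huang, S.~Moeller, M.~J. Neely, and B.~Krishnamachari.
LIFO-Backpressure achieves near optimal utility-delay tradeoff.
arXiv:1008.4895, 2010.

\bibitem{vickrey}
W.~S. Vickrey.
Congestion theory and transport investment.
\emph{American Economic Review}, 59(2):251--260, 1969.

\bibitem{ashlagi}
I.~Ashlagi, J.~D. Leshno, P.~Qian, and A.~Saberi.
Price discovery in waiting lists.
Working paper, 2022.

\bibitem{lindley}
D.~V. Lindley.
The theory of queues with a single server.
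\emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem{little}
J.~D.~C. Little.
A proof for the queuing formula: $L = \lambda W$.
\emph{Operations Research}, 9(3):383--387, 1961.

\bibitem{glynn}
P.~W. Glynn and W.~Whitt.
Extensions of the queueing relations $L = \lambda W$ and $H = \lambda G$.
\emph{Operations Research}, 37:634--644, 1989.

\bibitem{brumelle}
S.~L. Brumelle.
On the relation between customer and time averages in queues.
\emph{Journal of Applied Probability}, 8(3):508--520, 1971.

\end{thebibliography}

\end{document}
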